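# SHORT PROOFS OF GOL'SHTEIN'S FINITENESS THEOREMS FOR BLOCK LINEAR PROGRAMMING, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two finiteness theorems of Gol'shtein, under conventions that cannot be omitted. The theorem on exact line search with $\varepsilon>0$ is proved for any bounded choice of solutions of the direction problem. In one of its two variants, an optimal plan is always produced in finitely many iterations, but the stopping test needs a rule for ties, and taking the shortest direction suffices. The theorem on steps to the first critical value is proved for $\varepsilon=0$ with a rule for ties. For $\varepsilon>0$ it is false in general.

**1.** We are concerned with the linear program

$$(C,X)\to\max, \tag{1}$$
$$AX=B, \tag{2}$$
$$A^{(1)}X=B^{(1)}, \tag{3}$$
$$X\ge0, \tag{4}$$

in which optimization subject to (3), (4) alone is easy. A *plan* is a point satisfying (2)–(4). As an alternative to the decomposition method [1], Gol'shtein [2] proposed descent methods for the multipliers of (2) and stated, without proof, two theorems on their finiteness. Read literally, both theorems admit counterexamples. We state them with the conventions they need in item 5 and prove them in items 6 and 7. Item 8 shows that none of these conventions can be dropped.

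The closest relatives of the first theorem are the finiteness results for the primal–dual method [3] and for Grinold's steepest ascent [4]. The classical argument for such results follows the bases of a restricted problem and relies on nondegeneracy or perturbation. Here one convexity inequality replaces it. For the second theorem, one estimate covers both direction problems and both the bounded and the unbounded case. No nondegeneracy assumption, subsequence argument or quoted error bound is used. We take for granted only linear programming duality and the textbook description of polyhedra and optimal bases. I know of no published proof of the second theorem in this form, but I have not been able to consult the monograph [5].

**2.** Let $G$ be the set defined by (3), (4), and put

$$\psi(\Lambda,X)=(C,X)+(B-AX,\Lambda),\qquad f(\Lambda)=\sup_{X\in G}\psi(\Lambda,X).$$

The sets $G$ and $R=\{\Lambda: f(\Lambda)<\infty\}$ are assumed nonempty. The function $f$ is convex, piecewise linear and lower semicontinuous. Every plan $X$ satisfies $(C,X)\le f(\Lambda)$ for all $\Lambda$. Norms are Euclidean.

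For $\Lambda\in R$ take any optimal basis of the problem $(C-\Lambda A,X)\to\max$, $X\in G$. Let $X_0$ be its vertex, $Y$ its multipliers, and $\Delta=YA^{(1)}-(C-\Lambda A)\ge0$ its estimates (reduced costs). Then $(\Delta,X_0)=0$ and

$$\psi(\Lambda+l,X)-f(\Lambda)=(B-AX,l)-(\Delta,X),\qquad X\in G. \tag{5}$$

For $\varepsilon\ge0$, the face $F=\{X\in G: x_j=0\text{ whenever }\Delta_j>\varepsilon\}$ contains $X_0$. Define

$$p_1(l)=\sup_{X\in F}\,[(B-AX,l)-(\Delta,X)],\qquad p_2(l)=\sup_{X\in F}\,(B-AX,l). \tag{6}$$

In the notation of [2], $F=G(\Lambda,\varepsilon)$ and $p_1=\varphi_1-f(\Lambda)$. Both functions are convex and vanish at $0$, and

$$p_1(l)\le p_2(l),\qquad p_1(l)\le f(\Lambda+l)-f(\Lambda). \tag{7}$$

If $\varepsilon=0$, then $p_1=p_2$. The function $p_2$ is positively homogeneous and depends only on $F$, so *there are only finitely many functions $p_2$*.

The following fact is stated in [2, item 5]. It is a form of Zoutendijk's device against zigzagging [6].

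**Lemma.** *For each $\varepsilon>0$ there is a $\gamma>0$, independent of $\Lambda\in R$ and of the basis, such that*

$$f(\Lambda+l)-f(\Lambda)=p_1(l)\qquad\text{for }|l|\le\gamma. \tag{8}$$

*For $\varepsilon=0$ the same holds with $\gamma$ depending on $\Delta$.*

**Proof.** Each $X\in G$ is a convex combination of vertices plus a nonnegative combination of unit directions of unbounded edges. These generators $Z$ are nonnegative and finite in number. Let $\sigma>0$ be a lower bound for their positive coordinates, and choose $\gamma$ so that $\gamma|AZ|\le\varepsilon\sigma/2$ for all of them.

Let $|l|\le\gamma$. The right side of (5) is $(B,l)-c(X)$, where $c(X)=(\Delta,X)+(AX,l)$. If a generator $Z$ has $z_j>0$ for some $j$ with $\Delta_j>\varepsilon$, then

$$c(Z)\ge\varepsilon\sigma/2\ge\max\{c(X_0),0\}.$$

In the representation of $X$, replace every such vertex by $X_0$ and every such direction by $0$. This moves $X$ into $F$ without decreasing (5), which proves (8).

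For $\varepsilon=0$, apply this result with a positive tolerance smaller than every positive $\Delta_j$. The face $F$ is the same. ∎

**3.** Fix $i\in\{1,2\}$, $\varepsilon\ge0$, and a polyhedron $M$ with $0$ in its interior. As in [2], $p_1$ is assumed bounded below on $M$ at each iteration. An iteration at $\Lambda\in R$ finds an exact solution $l'$ of the problem

$$\Gamma_i:\qquad p_i(l)\to\min,\quad l\in M.$$

If $p_i(l')=0$, the algorithm *stops*. Otherwise $l'$ is a direction of descent for $f$, by (7), (8) and convexity.

The dual problem $\tilde\Gamma_i$ is obtained by interchanging the minimum over $l\in M$ and the supremum over $X\in F$ in (6). By linear programming duality it is solvable and has the same value, so solutions $l^*$, $X'$ of the two problems form a saddle point. An affine function that attains its minimum at an interior point is constant. Hence, *if $\Gamma_i$ has a solution $l^*$ interior to $M$, every solution $X'$ of $\tilde\Gamma_i$ satisfies*

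$$AX'=B,\qquad\text{and for } i=1 \text{ also}\quad (C,X')=f(\Lambda)+p_1(l^*). \tag{9}$$

At a stop we may take $l^*=0$. Thus $X'$ is a plan, and $f$ is bounded below. This plan is optimal if $i=1$. If $i=2$, its value is within $(\Delta,X')\le\varepsilon\sum_jx'_j$ of the optimum, by (5).

The note [2] does not say which solution $l'$ to take when there are several. The *shortest* solution is the unique one of least norm. A *vertex* solution is one for which $(p_i(l'),l')$ is a vertex of $P=\{(l_0,l): l\in M,\ l_0\ge p_i(l)\}$, as in a simplex-type procedure.

*Shortest solutions and vertex solutions are bounded uniformly in $\Lambda$, even when $M$ is unbounded.* Indeed, $P$ is defined by the inequalities of $M$ and one inequality for each generator $Z$ of $F$. Their coefficients come from a fixed finite list. Their constant terms are bounded, since $0\le(\Delta,Z)\le\varepsilon\sum_jz_j$. Every nonempty face of $P$ contains a minimal face, which is the full solution set of some of these inequalities taken as equations. By Cramer's rule it therefore contains a point of norm at most a fixed constant. Apply this to a vertex, or to the face on which $l_0$ is least.

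**4.** If the algorithm does not stop, it passes to $\Lambda+\theta'l'$, with $\theta'$ found by parametric programming. On a line in the space of multipliers, each basis is optimal on a closed interval, possibly empty. Critical values of the parameter correspond to endpoints of these intervals, so each line carries only finitely many critical points.

Method $E_1$ takes the least positive critical value, so that $f$ is affine along the step. Method $E_2$ takes the critical value at which $f(\Lambda+\theta l')$ ceases to decrease, so that it minimizes $f$ on the ray. If the required value does not exist, then $f\to-\infty$ on the ray. The algorithm then ends by *detecting unboundedness*, and (1)–(4) has no plan.

**5.** The theorems are numbered as in [2].

**Theorem 1.** *Let $\varepsilon=0$ and let method $E_1$ be used. Suppose that $l'$ is always the shortest solution of $\Gamma_i$, or always the lexicographically least one (assumed in that case to exist). Then after finitely many iterations the algorithm stops with an optimal plan or detects unboundedness.*

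**Theorem 2.** *Let $\varepsilon>0$, let $i=1$ or $2$, and let method $E_2$ be used. Suppose that the chosen solutions $l'$ are bounded. This is automatic if $M$ is bounded, or if they are vertex or shortest solutions.*

*a) If $f$ is unbounded below, then either this is detected at some iteration, or the iterates satisfy $f(\Lambda_k)\to-\infty$.*

*b) If $f$ is bounded below and $i=2$, the algorithm stops after finitely many iterations.*

*c) If $f$ is bounded below and $i=1$, the algorithm reaches an iteration at which every solution of $\tilde\Gamma_1$ is an optimal plan of (1)–(4). If shortest solutions are chosen, it also stops after finitely many iterations.*

When the direction problems have unique solutions, all the conditions on the choice of $l'$ hold automatically.

**6. Proof of Theorem 1.** We compare two consecutive steps with their chord. The resulting monotonicity of slopes is known for steepest augmentations, in the line of work of Edmonds–Karp and Bland; see [7, Lemma 5].

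Suppose the run is infinite, with $\Lambda_{k+1}=\Lambda_k+\theta_kl_k$. Write $p^k$ for the function $p_1=p_2$ at $\Lambda_k$, and put $w_k=p^k(l_k)$. The pair $(w_k,l_k)$ is determined by $p^k$, so it takes finitely many values. By the lemma and the definition of $E_1$, we have $f(\Lambda_{k+1})-f(\Lambda_k)=\theta_kw_k$.

Put $s=\theta_k+\theta_{k+1}$ and $\bar l=(\theta_kl_k+\theta_{k+1}l_{k+1})/s\in M$. By homogeneity and (7),

$$s\,w_k\le s\,p^k(\bar l)\le f(\Lambda_{k+2})-f(\Lambda_k)=\theta_kw_k+\theta_{k+1}w_{k+1}. \tag{10}$$

Hence $w_k\le w_{k+1}$, and $w_k$ is eventually constant. From then on equality holds in (10), so $\bar l$ also minimizes $p^k$ on $M$.

If now $l_{k+1}\ne l_k$, then $\bar l\ne l_k$, so $\bar l$ is strictly longer (respectively, lexicographically greater) than $l_k$. As $\bar l$ lies between $l_k$ and $l_{k+1}$, the same is true of $l_{k+1}$. This can happen only finitely often, so $l_k$ is eventually constant. The iterates then run through infinitely many critical points of one line, which is impossible. ∎

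**7. Proof of Theorem 2.** Let $L>0$ bound the norms of the directions. Decrease the number $\gamma$ of the lemma so that $\gamma\le L$ and the ball $K=\{l:|l|\le\gamma\}$ lies in $M$. Since there are finitely many functions $p_2$, counting all faces of $G$, there is a $\kappa>0$ with the following property:

(∗) *each function $p_2$ that takes a negative value is less than $-\kappa$ at some unit vector.*

By (7) and the lemma with $\varepsilon=0$, it follows that at every point of $R$ other than a minimizer, $f$ has slope less than $-\kappa$ in some unit direction.

Call an iteration *ordinary* if $p_i(l')\le-\kappa\gamma$. For such an iteration and $t=\gamma/L$, relations (8), (7) and convexity give

$$f(\Lambda+tl')-f(\Lambda)=p_1(tl')\le t\,p_i(l')\le-\kappa\gamma^2/L. \tag{11}$$

So method $E_2$ either detects unboundedness or lowers $f$ by at least the constant $\kappa\gamma^2/L$.

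Now take an iteration that is not ordinary, so that $p_i>-\kappa\gamma$ on $K$.

If $i=2$, then $p_2\ge0$ by (∗). The algorithm stops, and $f$ is bounded below by item 3.

If $i=1$, let $l^*$ minimize the lower semicontinuous function $f(\Lambda+l)+\kappa|l|$ on $K$. (This penalty is a standard device in the theory of error bounds, going back to Ekeland and Ioffe; see [8].) Comparison with $l=0$ gives

$$\kappa|l^*|\le f(\Lambda)-f(\Lambda+l^*)=-p_1(l^*)<\kappa\gamma,$$

so $l^*$ is interior to $K$. Consequently $f$ has no slope less than $-\kappa$ at $\Lambda+l^*$, and this point minimizes $f$. By (8), $l^*$ is a local, hence global, minimizer of $p_1$. By (9), every solution $X'$ of $\tilde\Gamma_1$ is a plan with $(C,X')=\min f$, and is therefore optimal.

If moreover $l'$ is the shortest solution, then $|l'|\le|l^*|<\gamma$, and (8) gives $f(\Lambda+l')=\min f$. Unless the algorithm stops at once, $E_2$ takes it to a minimizer of $f$. There $p_1\ge0$ by (8) and convexity, and it stops.

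To conclude, if $f$ is unbounded below, then every iteration is ordinary, and (11) gives a). If $f$ is bounded below, (11) allows at most

$$N=L\,\bigl(f(\Lambda_0)-\inf f\bigr)/(\kappa\gamma^2)$$

ordinary iterations. This gives b) and c), within $N+2$ iterations. ∎

**8.** It remains to show that the conventions of item 5 are needed. The examples are zigzags of the kind familiar in nonsmooth descent (compare [9]). In both, $\Lambda=(u,v)$, $l=(l_u,l_v)$, the data are symmetric under $u\mapsto-u$, and $M=[-1,1]^2$ unless stated otherwise.

**Example 1.** Let $G=\{X\ge0: x_1+x_2+x_3-x_4-x_5=1\}$, $B=(0,4)$, and

$$C-\Lambda A=\left(0,\ 2u-v,\ -2u-v,\ 3u-\tfrac14,\ -3u-\tfrac14\right).$$

With $g(u,v)=\max(0,2|u|-v)$, we have $f=4v+g$ on $R=\{3|u|+g\le\frac14\}$. At $\Lambda=(a,2a)$, where $0<a\le\frac1{16}$, the estimates are $\Delta=(0,0,4a,\frac14-3a,\frac14+3a)$.

For a direction $(-s,-1)$ with $\frac12<s\le1$, method $E_1$ gives $\theta'=4a/(2s+1)$. It leads to $(-a',2a')$, where $a'=a(2s-1)/(2s+1)\in(0,a/3]$. By symmetry, a run using such directions and their mirror images is infinite and tends to the origin. The origin is not even a minimizer, since $f(0,0)=0$ and $f(0,-\frac14)=-\frac34$.

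*Theorem 1 fails with arbitrary tie-breaking.* For $\varepsilon=0$ we have $p_i(l)=4l_v+\max(0,2l_u-l_v)$, and $(-1,-1)$ is a vertex solution of $\Gamma_i$.

*Theorem 1 fails for $\varepsilon>0$, even without ties.* For $\varepsilon=\frac14$ the face $F$ is given by $x_5=0$. Problem $\Gamma_i$ amounts to minimizing $4V+g(U,V)$ subject to $3U+g(U,V)\le\beta$ and $l\in M$. Here $(U,V)=\Lambda+l$ and $\beta=\frac14$ for $i=1$, while $(U,V)=l$ and $\beta=0$ for $i=2$. Since $g\ge-2U-V$, the constraint gives $U\le V+\beta$, and

$$4V+g\ge3V-2U\ge V-2\beta.$$

The point with $l_v=-1$ and $U=V+\beta$ is feasible and gives equality, so it is the only solution. It has the form $l'=(-s,-1)$, with $s=\frac34-a$ for $i=1$ and $s=1$ for $i=2$.

**Example 2.** Let $G=\{X\ge0:x_1+x_2+x_3+x_4=1\}$, $B=0$, $\varepsilon=\frac14$, and

$$C-\Lambda A=\left(0,\ v,\ u-\tfrac14,\ -u-\tfrac14\right).$$

Then $f=\max(0,v,|u|-\frac14)$ is bounded below. At $\Lambda=(\frac14+a,a)$, where $a>0$, the estimates are $\Delta=(a,0,0,\frac12+2a)$.

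*The stopping assertion of Theorem 2c) fails with arbitrary tie-breaking.* For $a\le\frac14$ we have $p_1(l)=\max(-a,l_u,l_v)$, and $(-1,-a)$ is a vertex solution of $\Gamma_1$. Method $E_2$ leads to $(-\frac14-a',a')$, where $a'=a(\frac12-a)/(1+a)\in(0,a)$. By symmetry the run can continue forever.

*Theorem 2 fails with unbounded directions.* Take $M=\{l:l_v\ge-1\}$ and $a>1$. Then $p_1=p_2=\max(l_u,l_v)$, and $(-s,-1)$ solves $\Gamma_i$ for every $s\ge1$. For $s\ge2$, method $E_2$ leads to $(-\frac14-a',a')$, where $a'=a-(2a+\frac12)/(s+1)$. Start at $a=2$ and let $s$ grow so fast that the decrements sum to less than $1$. The run is infinite, and $f$ stays above $1$ although $\min f=0$.

## CITED LITERATURE

1. G. B. Dantzig, P. Wolfe, Decomposition principle for linear programs, *Operations Res.* **8**, 101–111 (1960).
2. E. G. Gol'shtein, A general approach to the linear programming of block structures, *Dokl. Akad. Nauk SSSR* **166**, No. 5, 1062–1065 (1966).
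3. G. B. Dantzig, L. R. Ford, D. R. Fulkerson, A primal-dual algorithm for linear programs, in *Linear Inequalities and Related Systems*, Princeton, 1956.
4. R. C. Grinold, Steepest ascent for large scale linear programs, *SIAM Review* **14**, 447–464 (1972).
5. E. G. Gol'shtein, D. B. Yudin, *New Directions in Linear Programming* (in Russian), Moscow, 1966.
6. G. Zoutendijk, *Methods of Feasible Directions*, Amsterdam, 1960.
7. J. A. De Loera, R. Hemmecke, J. Lee, On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond, arXiv:1408.3518.
8. D. Azé, J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, *ESAIM: COCV* **10**, 409–425 (2004).
9. P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study* **3**, 145–173 (1975).
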